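# Sequential Tests Calibrated Beyond the Berry–Esseen Rate with Non-Parametric, Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential test is calibrated if its probability of ever rejecting a true hypothesis is the nominal level $\alpha$. Bibaut, Kallus and Lindon showed that a normal-mixture test with burn-in $t_0$ is asymptotically calibrated for martingale differences and has nearly optimal expected rejection time. They gave no rate, and the error of their test is at least of order $t_0^{-1/2}$ even for normal data. We construct a non-randomized test, the tapered SPRT (tSPRT), with type-I error $\alpha\{1+O(t_0^{-(p-2)/2}\log(e/\alpha))\}$ under a conditional moment bound of order $p$. The same test achieves this for every $p>2$, and its error is stretched-exponentially small for light tails. Conditional variances need not be known or converge. We prove a matching lower bound for all efficient tests, and we determine the minimax dependence on $\alpha$ as well. The expected rejection time of the tSPRT obeys a finite-sample bound that matches the one for the Brownian normal-mixture test up to arbitrarily small terms. The analysis uses no Gaussian approximation.

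## 1 Introduction

An analyst who monitors an experiment continuously cares about two numbers: the chance of ever raising a false alarm, and the time needed to detect a real effect. Non-parametric tests based on concentration inequalities bound the first number, but they need a known bound on the tails and may leave much of the error budget unused. Tests based on a Brownian limit use the whole budget without such knowledge, but only in the limit.

Bibaut, Kallus and Lindon [2022], henceforth BKL, study a test of the second kind for the hypothesis that $X_1,X_2,\dots$ is a martingale difference sequence (MDS). Their universal sequential probability ratio test (uSPRT) monitors a normal-mixture likelihood ratio after a burn-in $t_0$. Their main result has two parts. For fixed $\alpha$, the type-I error tends to $\alpha$ as $t_0\to\infty$ (their Theorem 6). Under a limiting mean $\mu$, the expected rejection time is $2\log(1/\alpha)/\mu^2$ up to logarithmic factors as $t_0\to\infty$, $\mu^2t_0\to0$ and $\alpha\to0$ (their Theorem 7).

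This leaves open how accurate the calibration is, and whether it survives the limit $\alpha\to0$ in which the test is efficient. Later work has made the limit uniform over distributions and extended it to other kinds of dependence (see Section 9). That work also compares partial sums with Brownian motion, and a boundary calibrated for Brownian motion generally incurs an error of order at least $t_0^{-1/2}$.

We show that efficient tests can be far more accurate, and we find the best possible rate. Write $L=\log(1/\alpha)$. Our results for the test in Algorithm 1 are as follows.

1. **Calibration.** Under a conditional moment bound $B$ of any order $p>2$, the *relative* error in the type-I error is $O(B(1+L)t_0^{-(p-2)/2})$ (Theorem 2). Four moments give $t_0^{-1}$ and six give $t_0^{-2}$. The test knows neither $p$ nor $B$. Without a rate, it is calibrated under a condition strictly weaker than that of BKL (Theorem 3).
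2. **Rejection time.** A finite-sample bound (Theorem 4) gives $E\tau\sim2L/\mu^2$ for unit-variance data, in a joint limit in which the ratio of type-I error to $\alpha$ also tends to one (Theorem 5).
3. **Optimality.** For fixed $\alpha$, no test that detects an effect of size $t_0^{-1/2}$ in expected time $O(t_0)$ has a better worst-case calibration rate. For tests within a constant of Wald's information bound, the factors $B$ and $L$ are necessary too (Theorem 6 and Corollary 1).

---

**Algorithm 1** tSPRT (Tapered Sequential Probability Ratio Test)

**Input:** level $\alpha\in(0,1)$, time scale $t_0>0$, integer $N\ge2$ (for instance $N=2$).

1. Set $h=t_0^{-1/2}$, $K_0=\alpha$, $S_0=Q_0=0$, and
$$G(y)=\sum_{j=0}^N\frac{y^j}{j!},\qquad \psi(k)=(1-k)\{G(-\log(1-k))-1\}.$$
2. For $t=1,2,\dots$:
   - let $\theta_t$ be $S_{t-1}/(t_0+Q_{t-1})$ clipped to $[-h,h]$;
   - observe $X_t$, and set $S_t=S_{t-1}+X_t$ and $Q_t=Q_{t-1}+X_t^2$;
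   - set $K_t=\max\{K_{t-1}/2,\ K_{t-1}+\psi(K_{t-1})\theta_tX_t\}$;
   - if $K_t\ge1$, stop and reject.

---

**Structure of the paper.** Section 2 fixes the setting, and Section 3 describes an ideal, exactly calibrated test. Section 4 introduces the taper $\psi$, which is the main new device. Section 5 treats the estimate $\theta_t$, and Section 6 combines the two. Section 7 gives the lower bound. Applications, related work and conclusions follow. Proofs are in the appendix.

## 2 Setup

We observe $X_1,X_2,\dots$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and let
$$\mu_t=E_{t-1}X_t,\qquad v_t=E_{t-1}X_t^2<\infty,\qquad V_t=\sum_{s\le t}v_s .$$
The null hypothesis is that $\mu_t=0$ for all $t$. A test is a stopping time $\tau\ge1$, and it rejects when $\tau<\infty$. Throughout, $h=t_0^{-1/2}$, $L=\log(1/\alpha)$ and $0/0=0$.

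The tSPRT has no hard burn-in. As in BKL, $t_0$ sets the range of effects against which we prove efficiency, namely $|\mu|\le t_0^{-1/2}$ for unit-variance data.

**Assumption 1** (Tail envelope). For a non-increasing $\rho:[0,\infty)\to[0,1]$, almost surely,
$$E_{t-1}[X_t^2\mathbf 1\{|X_t|>u\}]\le\rho(u)v_t\qquad\text{for all }t\ge1,\ u\ge0 .$$

Let $\mathcal M(\rho)$ be the class of MDS laws that satisfy Assumption 1 and have $V_\infty=\infty$ almost surely. For $p>2$, let $\mathcal M(p,B)$ be the class of MDS laws with $V_\infty=\infty$ almost surely and
$$E_{t-1}|X_t|^p\le Bv_t\qquad\text{for all }t. \tag{1}$$
Condition (1) implies Assumption 1 with $\rho(u)=1\wedge Bu^{2-p}$.

**Example 1** (Mean of iid data). Let $Z_t$ be iid with mean $\beta_0$ and variance in $(0,\infty)$. To test $\beta_0=\beta$, take $X_t=Z_t-\beta$.

**Example 2** (Adaptive experiment). Let $Z_t$ be the augmented inverse-propensity score for a policy value $\beta_0$, computed from the known assignment probabilities and a regression fitted to past data. Then $E_{t-1}Z_t=\beta_0$, and we again take $X_t=Z_t-\beta$.

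## 3 The Ideal: A Fair Game That Ends at Zero or One

Suppose a martingale $K$ takes values in $[0,1]$, starts at $\alpha$, and either reaches $1$ or tends to $0$. It then reaches $1$ with probability exactly $\alpha$, whatever the law of its increments.

The normal-mixture test for a continuously observed Brownian motion $S$ has this form. Its likelihood ratio, multiplied by $\alpha$, solves
$$dK(t)=K(t)\,\frac{S(t)}{t+\lambda}\,dS(t),$$
where $\lambda$ is the prior precision [Robbins and Siegmund, 1974; BKL, Proposition 3].

There are two ways to carry this over to discrete data. One can evaluate the solution at the observed partial sums. The uSPRT does so, and rejects at the first integer $t\ge t_0$ with
$$\frac{S_t^2}{t+\lambda}\ge2a+\log\frac{t+\lambda}{t_0}.$$
Here $a>0$ is determined by $P[\sup_{s\ge1}\{W(s)^2/s-\log s\}\ge2a]=\alpha$ for a standard Brownian motion $W$.

Alternatively, one can discretize the equation and set $K_t=K_{t-1}(1+\theta_tX_t)$. This keeps the game fair under every MDS. However, $K$ can now jump out of $[0,1]$. A jump below $0$ requires an outlier, while a jump above $1$ happens with ordinary observations.

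Overshoot of the threshold affects both constructions. We record this classical effect [Siegmund, 1985] for the uSPRT as a benchmark.

**Proposition 1.** *Fix $\alpha\in(0,1)$. There is $c>0$ such that, for iid standard normal data, all $\lambda>0$ and all large integers $t_0$, the uSPRT rejects with probability at most $\alpha-ct_0^{-1/2}$.*

## 4 Going to Discrete Time: Tapered Stakes

In this section $(\theta_t)$ is any *betting sequence*, meaning a predictable sequence with $|\theta_t|\le h$. Put $z_t=\theta_tX_t$, $K_0=\alpha$, and
$$K_t=\max\{K_{t-1}/2,\ K_{t-1}+\psi(K_{t-1})z_t\},\qquad \tau=\inf\{t:K_t\ge1\}. \tag{2}$$
We hold $K$ constant after $\tau$.

The stake $\psi(k)$ is close to $k$ for small $k$. At a small distance $d$ from the threshold it is of order $d\log^N(1/d)$. This is small enough that an ordinary observation overshoots only once $d$ is negligible. It is also large enough that $1/\psi$ is integrable at $1$, so the approach to the threshold has a bounded cost. That cost is
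$$c_N=\int_0^1\Big(\frac1{\psi(k)}-\frac1k\Big)dk .$$

**Lemma 1** (Cost of the taper). *We have $c_2=\log2$ and $c_N\downarrow0$ as $N\to\infty$. On every sample path,*
$$\tau\le\inf\Big\{t:\prod_{s\le t}\max(1+z_s,\tfrac14)\ge e^{c_N}/\alpha\Big\}.$$

Thus the tapered test never stops later than an ordinary betting test run at level $\alpha e^{-c_N}$. To describe its type-I error, define
$$\varepsilon=\sup_{y\ge0}\ e^{-y/2}\,\rho\Big(\frac1{2hG(y)}\Big). \tag{3}$$

**Theorem 1** (Calibration for any bets). *Let $(X_t)$ be an MDS and $(\theta_t)$ a betting sequence with $\sum_t\theta_t^2v_t=\infty$ almost surely.*

*(a) For every $p>2$,*
$$|P[\tau<\infty]-\alpha|\le C_{p,N}\,E\sum_{t\le\tau}|\theta_tX_t|^p .$$

*(b) If Assumption 1 holds and $\varepsilon\le1/4$, then for every $\alpha\in(0,1)$,*
$$\frac{\alpha}{1+21\varepsilon}\le P[\tau<\infty]\le\alpha^{1-3\varepsilon}. \tag{4}$$

In part (a) the Lyapunov sum enters to the first power. In the martingale central limit theorem it enters to the power $1/(p+1)$, and that exponent cannot be improved [Haeusler, 1988].

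## 5 Going Composite: A Self-Normalized Running Estimate

We now take $\theta_t$ from Algorithm 1. It is the running estimate of Section 3 with $\lambda=t_0$ and with $Q_{t-1}$ in place of elapsed time. We need two properties. Under the null, it keeps betting enough to use the whole error budget.

**Lemma 2.** *Let $(X_t)$ be an MDS with $V_\infty=\infty$ and $\liminf Q_t/V_t>0$ almost surely. Then $\sum_t\theta_t^2v_t=\infty$ almost surely.*

On any data, it does nearly as well as the best constant bet.

**Lemma 3.** *Let $r_t=X_t^2/(t_0+Q_t)$. On every sample path, for all $n$ and $|\theta|\le h$,*
$$\theta S_n-\frac{\theta^2Q_n}2\le\frac{\theta^2t_0}2+\sum_{t\le n}\Big(z_t-\frac{z_t^2}2\Big)+\frac12\sum_{t\le n}r_t(1-z_t)^2 .$$

## 6 Putting It Together: Guarantees for the tSPRT

In this section $\tau$ is the stopping time of Algorithm 1.

### 6.1 Controlling Type-I Error

**Theorem 2** (Type-I error). *If $\varepsilon\le1/4$, then (4) holds for every law in $\mathcal M(\rho)$. If $(1+L)\varepsilon\le1/4$, then*
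$$\sup_{P\in\mathcal M(\rho)}\Big|\frac{P[\tau<\infty]}\alpha-1\Big|\le21(1+L)\varepsilon .$$
*The quantity $\varepsilon$ tends to zero as $t_0\to\infty$ whenever $\rho(u)\to0$. Moreover:*

*(i) under (1), $\varepsilon\le C_{p,N}B\,t_0^{-(p-2)/2}$;*

*(ii) if $\rho(u)\le Ce^{-cu^s}$ with $c,s>0$, then $\varepsilon\le C'\exp(-c't_0^{s/(2+2Ns)})$;*

*(iii) if $|X_t|\le b$, then $\varepsilon\le C'\exp(-c't_0^{1/(2N)})$.*

*The positive constants $c',C'$ depend only on $N$ and the stated tail parameters.*

For normal data and $N=2$ the error is $O(\exp(-c't_0^{1/5}))$, against at least $ct_0^{-1/2}$ for the uSPRT. Skewed and lattice laws are covered, and $v_t$ may fluctuate forever.

The envelope can be dropped if no rate is wanted.

**Assumption 2.** For a positive non-decreasing $f$ with $f(x)=O(x/\log^2x)$ as $x\to\infty$, almost surely $V_\infty=\infty$ and
$$\sum_t f(V_t)^{-1}E_{t-1}[X_t^2\mathbf 1\{X_t^2>f(V_t)\}]<\infty .$$

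**Theorem 3.** *For an MDS satisfying Assumption 2, $P[\tau<\infty]\to\alpha$ as $t_0\to\infty$.*

Theorem 6 of BKL assumes the same summability with $f(x)=O(x/\log^4x)$, and also that $V_t/t\to1$.

### 6.2 Controlling Expected Rejection Time

We now allow arbitrary conditional means. Let $\kappa=\int_0^1\rho(s\sqrt{t_0})\,ds$, which tends to zero as $t_0\to\infty$ whenever $\rho(u)\to0$.

**Theorem 4** (Rejection time). *Suppose Assumption 1 holds, and let $\eta\in(0,1/50]$ satisfy $\eta^3\ge\kappa$.*

*(a) Let $0<|\theta|\le h$ and suppose that*
$$D=E\sum_{t\ge1}v_t\big\{(\mu_t/v_t-\theta)^2-\eta^2\theta^2\big\}_+<\infty .$$
*Then $EV_\tau<\infty$ and*
$$(1-23\eta)\frac{\theta^2EV_\tau}2\le L+\Big(\frac12+6\eta\Big)\log\Big(1+\frac{EV_\tau}{t_0}\Big)+\frac{\theta^2t_0}2+c_N+\eta+\frac D\eta. \tag{5}$$

*(b) If in addition $V_\infty=\infty$ almost surely, then $\frac12E\sum_{t\le\tau}\mu_t^2/v_t\ge(1-2\kappa)L$.*

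*(c) If $\mu_t=\mu$ and $v_t=\sigma^2>0$ are constant with $|\mu|\ge h\sigma^2$, then $E\tau\le C(1+L)\sqrt{t_0}/|\mu|$ for an absolute constant $C$.*

Only the times at which $\mu_t/v_t$ differs from $\theta$ by more than $\eta|\theta|$ contribute to $D$. With constant moments and $0<|\mu|\le h\sigma^2$, we take $\theta=\mu/\sigma^2$. Then $D=0$ and $\theta^2EV_\tau=\mu^2E\tau/\sigma^2$.

As $\eta\to0$ and $N\to\infty$, (5) recovers the upper bound that BKL prove for Brownian data with $\lambda=t_0$ (their Theorem 1). The logarithm has coefficient near $1/2$, where their Theorem 7 has $1$, and there are no unspecified remainders. Our conditions on the alternative and theirs are not nested.

### 6.3 Main theorem

The two guarantees hold in a common limit.

**Theorem 5.** *Fix $p>2$, $B$ and $N$. Let $\alpha\to0$ and $t_0\to\infty$ with $L=o(t_0^{(p-2)/2})$. Then*
$$\sup_{P\in\mathcal M(p,B)}\Big|\frac{P[\tau<\infty]}\alpha-1\Big|=O\big(Lt_0^{-(p-2)/2}\big)\to0 .$$
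*Along any sequence of laws satisfying (1), with constant $\mu_t=\mu\ne0$ and $v_t=\sigma^2$ such that $0\le\log\{\sigma^4/(\mu^2t_0)\}=o(L)$,*
$$E\tau\sim\frac{2\sigma^2\log(1/\alpha)}{\mu^2}.$$

## 7 Going No Further: A Lower Bound for All Efficient Tests

A test that ignores the data and rejects with probability $\alpha$ is perfectly calibrated, so a lower bound must require some power. We require it at a single alternative.

Let $P_\mu$ be the law of iid $\pm1$ variables with mean $\mu\in(0,1/2]$, and let $P_0$ be the law of fair signs. The information per observation is $i(\mu)=E_\mu\log(1+\mu X_1)\in[\mu^2/2,\mu^2]$. Wald's bound says that $i(\mu)E_\mu\tau\ge L$ whenever $P_0[\tau<\infty]\le\alpha$.

For $R\ge0$, let $\mathcal T_R$ be the class of all tests with
$$i(\mu)E_\mu\tau\le L+R .$$
These tests may use the observations and an independent randomizer. They may also depend on $\mu$ and on the null class.

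**Theorem 6.** *For each $R\ge0$ there are $c_R,C_R>0$ with the following property. If $\alpha\le1/4$ and the envelope $\rho$ equals $1$ on $[0,1)$, then every $\tau\in\mathcal T_R$ satisfies*
$$\sup_{P\in\mathcal M(\rho)}\Big|\frac{P[\tau<\infty]}\alpha-1\Big|\ge c_R\min\{1,\ L\rho(C_R/\mu)\}.$$

The null laws in the proof have bounded increments and $1\le v_t\le1+\rho(1/\mu)$, and they consist of fair signs after a fixed time. They therefore also satisfy the null assumptions of BKL.

**Corollary 1** (Minimax calibration error). *Fix $p>2$ and $R\ge2$. There is $c_p>0$ such that, for $B\ge2$, $\alpha\le1/4$ and $BL\mu^{p-2}\le c_p$,*
$$\inf_{\tau\in\mathcal T_R}\ \sup_{P\in\mathcal M(p,B)}\Big|\frac{P[\tau<\infty]}\alpha-1\Big|\ \asymp\ B\,\mu^{p-2}\log(1/\alpha),$$
*with constants depending only on $p$ and $R$. The order is attained by (2) with $\theta_t=h=\mu$ and $N=2$. If $BL\mu^{p-2}>c_p$, the left side is bounded away from zero.*

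Hence efficiency within a constant of Wald's bound is compatible with vanishing relative error exactly when $B\mu^{p-2}\log(1/\alpha)\to0$.

Now fix $\alpha\le1/4$ and set $\mu=t_0^{-1/2}$. Any test with $E_\mu\tau=O(t_0)$ lies in $\mathcal T_R$ for some fixed $R$. By Theorem 4(c), this includes the tSPRT for large $t_0$. Its rate $t_0^{-(p-2)/2}$ is therefore minimax among such tests, simultaneously for all $p>2$.

## 8 Application to Estimating Equations

Suppose $E_{t-1}Z_t=\beta_0$, and let $\tau(\beta)$ be the tSPRT applied to $Z_t-\beta$. The sets $\mathcal C_t=\{\beta:\tau(\beta)>t\}$ form a confidence sequence. Its probability of ever excluding $\beta_0$ is $P[\tau(\beta_0)<\infty]$. We do not claim that these sets are intervals.

In Example 1, Assumption 1 holds at $\beta=\beta_0$ with $\rho(u)=E[X_1^2\mathbf 1\{|X_1|>u\}]/EX_1^2$. Finite variance therefore suffices for coverage to tend to $1-\alpha$. A finite moment of order $p>2$ gives coverage error $O(t_0^{-(p-2)/2})$.

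In Example 2, suppose the outcomes, fitted regressions and importance ratios are uniformly bounded, and that $V_\infty=\infty$. With $N=2$, the coverage error is $O(\exp(-c't_0^{1/4}))$. This needs no variance stabilization and no convergence of the regressions or of the assignment policy.

## 9 Related Literature

Asymptotic calibration of delayed-start boundaries goes back to Robbins and Siegmund [1970] for iid data. BKL and Waudby-Smith et al. [2024] treat martingales through strong approximation. Waudby-Smith, Kennedy and Ramdas [2023] make the limit uniform over iid laws, and Waudby-Smith, Larsson and Ramdas [2025] supply non-asymptotic couplings. Further boundaries and dependence structures appear in Gnettner and Kirch [2025], Mathis and Waudby-Smith [2026], and Ge and Liu [2026]. Asymptotic e-processes [Chugg et al., 2026; Massiani et al., 2026] give limiting upper bounds on type-I error. We know of no earlier efficient test with two-sided error $o(t_0^{-1/2})$ over a martingale moment class, and no earlier minimax bound for that error.

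A later version of BKL states relative calibration with no condition linking $\alpha$ to $t_0$. Some such condition is needed for tests based on a partial-sum boundary. For symmetric iid data with tails of order $x^{-p}$, the sum exceeds a boundary of order $\sqrt{t_0L}$ at time $t_0$ with probability at least of order $(t_0L)^{-p/2}$. This is far larger than $\alpha$ when $L=t_0$.

At a fixed sample size $n$, Jing, Shao and Wang [2003] obtain relative error of order $(1+x)^pn^{1-p/2}$ for the tail at $x$ of a self-normalized independent sum, for $2<p\le3$. Theorem 2 has the same polynomial rate for all $p>2$, under martingale dependence and an infinite horizon.

Our construction uses testing by betting [Shafer and Vovk, 2001]. Clipped bets of the form mean over second moment are used by Waudby-Smith and Ramdas [2024] for bounded data. Lemma 3 is a standard regularized follow-the-leader argument [Hazan et al., 2007]. Wang, Agrawal and Ramdas [2026] prove that common strategies go bankrupt under bounded iid nulls, and Lemmas 2 and 4 are in the same spirit.

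It is known that Ville's inequality is tight when there is no overshoot and the wealth otherwise vanishes [Ramdas et al., 2020]. The work closest to ours in aim is Fischer and Ramdas [2024]. They remove overshoot by boosting each factor, which uses the conditional null law. Wealth-dependent bets for bounded data and a finite horizon appear in Voráček and Orabona [2025] and in Martinez-Taboada and Ramdas [2026]. Our taper needs no null law, support bound or horizon.

The lower bound hides a shift in the mean behind a rare outlier, an idea due to Bahadur and Savage [1956]. Here the shift is chosen adaptively from the test's own conditional rejection probabilities.

## 10 Concluding Remarks

For efficient sequential tests, the Berry–Esseen rate is not the limit of calibration accuracy. The limit is set by the share of conditional variance carried by observations of size about $1/\mu$ or larger. Over moment classes, tapered stakes attain it.

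Two limitations remain. First, the lower bound uses dependent laws whose variances differ slightly from one, so smaller errors may be possible for iid data or exactly known variances. Second, the logarithmic term in (5) is that of the normal mixture. For very small effects an iterated logarithm is possible [Farrell, 1964; Robbins and Siegmund, 1974; Agrawal et al., 2025], and we do not improve those results. Lemma 1 and Theorem 1 are stated for general bets so that other estimates can be substituted.

## A Proofs

### A.1 Useful Results

We use the following standard facts [Hall and Heyde, 1980, Chapter 2].

- For an MDS $(\xi_t)$, the series $\sum\xi_t$ converges almost surely on $\{\sum E_{t-1}\xi_t^2<\infty\}$.
- For adapted $\xi_t\ge0$, the series $\sum\xi_t$ converges almost surely on $\{\sum E_{t-1}\xi_t<\infty\}$.
- A nonnegative supermartingale started at $x$ reaches $[1,\infty)$ with probability at most $x$ (Ville's inequality).

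The terms $v_t/(V_t\log^2V_t)$ are summable over the times with $V_t\ge2$. The first fact and Kronecker's lemma therefore show that, if $V_\infty=\infty$ and $(\xi_t)$ is an MDS with $E_{t-1}\xi_t^2\le Cv_t$, then
$$\sum_{s\le t}\xi_s=o\big(\sqrt{V_t}\log V_t\big)\quad\text{almost surely.} \tag{6}$$

We also use, for $c>0$,
$$(x-c)_+\le \frac{x^2}{4c}\mathbf 1\{x>c\}. \tag{7}$$

### A.2 Proof of Proposition 1

Write $S_t=W(t)$ and $b(t)^2=t\{2a+\log(t/t_0)\}$. Rejection implies $|W(t)|\ge b(t)$ at some integer $t\ge t_0$. Let $\nu$ be the first real $t\ge t_0$ with $|W(t)|\ge b(t)$. By scaling, $P[\nu<\infty]=\alpha$, and $P[t_0<\nu<2t_0]$ is a positive constant.

On the latter event, $\nu$ is almost surely not an integer. By symmetry take $W(\nu)=b(\nu)$, and set $n=\lceil\nu\rceil$. With conditional probability bounded below,
$$W(n)-W(\nu)\in(-1,0)\quad\text{and}\quad W(n+1)-W(n)\in(-2,-1).$$
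For large $t_0$ there is then no rejection by time $n+1$, and $0<W(n+1)<b(n+1)-1$.

The process $\exp\{(W(t)^2-b(t)^2)/(2t)\}$ is a positive local martingale. Its value at $n+1$ is at most $\exp(-c'/\sqrt{t_0})$. By Ville's inequality, it stays below $1$ thereafter with conditional probability at least $1-\exp(-c'/\sqrt{t_0})$. So with probability at least $c/\sqrt{t_0}$, we have $\nu<\infty$ but no rejection. $\square$

### A.3 Proofs of the results of Section 4

*Proof of Lemma 1.* Write $y=-\log(1-k)$. Since $1<G(y)\le e^y$ for $y>0$, and $G'=G-y^N/N!$,
$$0<\psi(k)\le k,\qquad \psi'(k)=1-y^N/N!\le1\qquad(0<k<1).$$
Define
$$F(k)=\log k+\int_0^k\Big(\frac1{\psi(s)}-\frac1s\Big)ds,$$
so that $F'=1/\psi$. We have $dk/\psi(k)=dy/(G(y)-1)$. For $N=2$ this gives $F(k)=\log\{2y/(2+y)\}$, and hence $c_2=\log2$. As $N$ grows, $\psi(k)$ increases to $k$, so $c_N\downarrow0$ by dominated convergence. In particular,
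$$\log k\le F(k)\le\log k+c_N\le\log(2k).$$

We claim that for $t<\tau$,
$$F(K_t)-F(K_{t-1})\ge\log\max(1+z_t,\tfrac14). \tag{8}$$
Put $k=K_{t-1}$. Since $K_t\ge k/2$, the left side is at least $\log(k/2)-\log(2k)=-\log4$. If $z_t>-1$, then $0<k+\psi(k)z_t\le K_t<1$, and the left side is at least
$$\int_0^{z_t}\frac{\psi(k)}{\psi(k+s\psi(k))}\,ds .$$
Because $\psi'\le1$, the integrand is at least $1/(1+s)$ for $s>0$ and at most $1/(1+s)$ for $s<0$. For either sign of $z_t$, the integral is at least $\log(1+z_t)$. This proves (8).

Summing (8) shows that, for $t<\tau$, the logarithm of the product in the lemma is at most $F(K_t)-F(\alpha)<c_N+L$. $\square$

The proof of Theorem 1 uses two more lemmas. Let $\ell_t=E_{t-1}[z_t^2\mathbf 1\{|z_t|>1/2\}]$.

**Lemma 4.** *For an MDS and any betting sequence, $\liminf K_t=0$ almost surely on the event*
$$\Big\{\tau=\infty,\quad\sum_t\theta_t^2v_t=\infty,\quad\sum_t(\ell_t-\theta_t^2v_t/4)_+<\infty\Big\}.$$

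*Proof.* Let $M_t=e^{2F(K_t)}\in[K_t^2,4]$ for $t<\tau$, and $M_t=9$ for $t\ge\tau$. For $t\le\tau$,
$$\frac{M_t}{M_{t-1}}\ge\big[\min\{\max(1+z_t,\tfrac14),\tfrac32\}\big]^2\ge1+2z_t+z_t^2-2z_t^2\mathbf 1\{|z_t|>\tfrac12\}.$$
The first inequality follows from (8) when $t<\tau$, and from $M_{t-1}\le4$ when $t=\tau$. The second is an equality for $|z_t|\le1/2$. Its right side is at most $2$ for $z_t>1/2$ and is negative for $z_t<-1/2$.

With $e_t=(\ell_t-\theta_t^2v_t/4)_+$, it follows that on $\{t\le\tau\}$,
$$E_{t-1}M_t-M_{t-1}\ge\tfrac12K_{t-1}^2\theta_t^2v_t-8e_t .$$
Since $e_t$ is predictable, $\zeta=\inf\{t\ge0:\sum_{s\le t+1}e_s>m\}$ is a stopping time. Therefore
$$E\sum_{t\le\tau\wedge\zeta}K_{t-1}^2\theta_t^2v_t\le2(9+8m).$$
Letting $m\to\infty$ gives $\sum K_{t-1}^2\theta_t^2v_t<\infty$ almost surely on the stated event. This forces $\liminf K_t=0$. $\square$

**Lemma 5.** *Suppose $\liminf K_t=0$ almost surely on $\{\tau=\infty\}$. Let $\delta\ge0$ and $\bar K_t=K_t\wedge(1+\delta)$. For every stopping time $\zeta$,*
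$$|P[\tau<\infty]-\alpha|\le\delta+P[\zeta<\infty]+E\sum_{t\le\tau\wedge\zeta}|E_{t-1}\bar K_t-\bar K_{t-1}| .$$

*Proof.* Call the last term $e$. Stopping at $\tau\wedge\zeta\wedge n$ gives $P[\tau\le\zeta\wedge n]\le\alpha+e$. Letting $n\to\infty$ gives the upper bound.

For the lower bound, let $\nu$ be the first time that $K_t\le\delta'$, where $\delta'>0$. Then $\tau\wedge\zeta\wedge\nu$ is almost surely finite. Bounded convergence gives
$$\alpha-e\le(1+\delta)P[\tau<\infty]+P[\zeta<\infty]+\delta' .$$
Let $\delta'\to0$. $\square$

*Proof of Theorem 1(a).* We may assume that the right side is finite. Then $\sum_{t\le\tau}\ell_t\le2^{p-2}\sum_{t\le\tau}E_{t-1}|z_t|^p<\infty$ almost surely. By Lemma 4, we may apply Lemma 5 with $\delta=0$ and $\zeta=\infty$.

For $t\le\tau$, put $k=K_{t-1}$. The variable $\bar K_t$ is $k+\psi(k)z_t$ clipped to $[k/2,1]$. Since $(x-c)_+\le x^p/c^{p-1}$ for $x\ge0$, clipping changes it by at most
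$$\psi(k)^p|z_t|^p\{(k/2)^{1-p}+(1-k)^{1-p}\}\le\Big(2^{p-1}+\sup_{y\ge0}e^{-y}G(y)^p\Big)|z_t|^p .$$
The unclipped variable has conditional mean $k$, so Lemma 5 gives the claim. $\square$

*Proof of Theorem 1(b).* Taking $y=0$ in (3) gives $\rho(1/(2h))\le\varepsilon\le1/4$.

**Upper bound.** For $t\le\tau$,
$$K_t=K_{t-1}\max(1+W_t,\tfrac12),\qquad W_t=\frac{\psi(K_{t-1})}{K_{t-1}}\theta_tX_t . \tag{9}$$
The coefficient of $X_t$ in $W_t$ is predictable and at most $h$ in absolute value. Hence $E_{t-1}[W_t^2\mathbf 1\{|W_t|>1/2\}]\le\varepsilon E_{t-1}W_t^2$.

Let $q=1-3\varepsilon$. Taylor's formula for $|w|\le1/2$, and concavity together with (7) for $|w|>1/2$, give
$$\max(1+w,\tfrac12)^q\le1+qw-\tfrac29q(1-q)w^2\mathbf 1\{|w|\le\tfrac12\}+\tfrac q2w^2\mathbf 1\{|w|>\tfrac12\}.$$
At $w=W_t$, the conditional mean of the right side is at most
$$1+q\Big\{\frac\varepsilon2-\frac23\varepsilon(1-\varepsilon)\Big\}E_{t-1}W_t^2\le1 .$$
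Thus $K_t^q$ is a supermartingale, and Ville's inequality gives $P[\tau<\infty]\le\alpha^q$.

**Lower bound.** We have $\varepsilon>0$, since otherwise $\rho$ vanishes on $(0,\infty)$ and every $v_t$ is zero. Define $d_0\le1$ and $y_0\ge0$ by $d_0=e^{-y_0}=16\varepsilon^2$, and let
$$u(k)=(1+d_0-k)_++12\varepsilon\sqrt{(1+d_0-k)_+}\,.$$
We show that $u(K_t)$ is a supermartingale.

On $\{t\le\tau\}$, put $k=K_{t-1}$, $y=-\log(1-k)$, $\bar y=y\wedge y_0$ and $d=1+d_0-k$. Then $e^{-\bar y}\le d\le2e^{-\bar y}$. The function $e^{-y}G(y)$ is non-increasing, so
$$\psi(k)\le e^{-y}G(y)\le e^{-\bar y}G(\bar y)\le d\,G(\bar y).$$
Let $Y=\psi(k)z_t/d$. Then $E_{t-1}Y=0$ and $(1+d_0-K_t)_+\le d(1-Y)_+$. Assumption 1 and (3) give
$$E_{t-1}[Y^2\mathbf 1\{|Y|>1\}]\le\gamma E_{t-1}Y^2,\qquad\gamma:=\varepsilon e^{\bar y/2}\le\tfrac14 .$$

By (7), $(1-Y)_+\le1-Y+\frac14Y^2\mathbf 1\{|Y|>1\}$. Hence
$$E_{t-1}(1-Y)_+\le1+\tfrac\gamma4E_{t-1}Y^2 .$$
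For $|Y|\le1$,
$$1-\frac Y2-\sqrt{1-Y}=\frac{Y^2}{2(1+\sqrt{1-Y})^2}\ge\frac{Y^2}{12}.$$
For $|Y|>1$, the inequality $\sqrt x\le(1+x)/2$ gives $\sqrt{(1-Y)_+}\le1-Y/2+Y^2/8$. Hence
$$E_{t-1}\sqrt{(1-Y)_+}\le1-\Big(\frac{1-\gamma}{12}-\frac\gamma8\Big)E_{t-1}Y^2\le1-\frac{E_{t-1}Y^2}{32}.$$
Combining the two bounds,
$$E_{t-1}u(K_t)-u(k)\le\frac{\sqrt d}{32}\big(8\gamma\sqrt d-12\varepsilon\big)E_{t-1}Y^2\le0,$$
because $\gamma\sqrt d\le\sqrt2\,\varepsilon$.

Since $\ell_t\le\theta_t^2v_t/4$, Lemma 4 shows that $K$ falls below every $\delta>0$ almost surely on $\{\tau=\infty\}$. Optional stopping gives $u(\alpha)\ge u(\delta)P[\tau=\infty]$. Letting $\delta\to0$,
$$P[\tau<\infty]\ge\frac{u(0)-u(\alpha)}{u(0)}\ge\frac\alpha{u(0)} .$$
Finally, $u(0)\le1+16\varepsilon^2+12\sqrt2\,\varepsilon\le1+21\varepsilon$. $\square$

### A.4 Proofs of the results of Section 5

Write $A_t=t_0+Q_t$, so that $r_t=X_t^2/A_t$ and $1-r_t=A_{t-1}/A_t$.

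*Proof of Lemma 2.* By (6), $S_t/A_t\to0$, so eventually $\theta_t=S_{t-1}/A_{t-1}$. For such $t$ we have $S_t=\theta_tA_t+X_t(1-z_t)$, which gives
$$\frac{S_t^2}{A_t}-\frac{S_{t-1}^2}{A_{t-1}}=2z_t-z_t^2+r_t(1-z_t)^2 .$$
This is a self-normalized form of Lemma 11 of BKL. Since $\prod_{s\le t}(1-r_s)=t_0/A_t\to0$, we also have $\sum r_t=\infty$.

On $\{\sum\theta_t^2v_t<\infty\}$, the series $\sum z_t$ and $\sum z_t^2$ converge almost surely. The identity then gives $S_t^2/A_t\to\infty$. But then, eventually,
$$z_t^2=\frac{S_{t-1}^2}{A_{t-1}}\cdot\frac{X_t^2}{A_{t-1}}\ge r_t ,$$
which contradicts $\sum z_t^2<\infty$. The event therefore has probability zero. $\square$

*Proof of Lemma 3.* Let $\Psi_t(\theta)=\theta S_t-\theta^2A_t/2$, and let $\Psi_t^*$ be its maximum on $[-h,h]$. The maximizer of $\Psi_{t-1}$ is $\theta_t$. So for $|\theta|\le h$,
$$\Psi_{t-1}(\theta)\le\Psi_{t-1}^*-\tfrac12A_{t-1}(\theta-\theta_t)^2 .$$
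Also,
$$\Psi_t(\theta)-\Psi_{t-1}(\theta)=z_t-\tfrac12z_t^2+(\theta-\theta_t)X_t(1-z_t)-\tfrac12(\theta-\theta_t)^2X_t^2 .$$
Adding and maximizing over $\theta$ gives
$$\Psi_t^*\le\Psi_{t-1}^*+z_t-\tfrac12z_t^2+\tfrac12r_t(1-z_t)^2 .$$
Sum over $t$ and use $\Psi_0^*=0$. $\square$

### A.5 Proofs of the type-I error theorems

*Proof of Theorem 2.* Let $\xi_t=X_t^2\mathbf 1\{|X_t|\le1/(2h)\}$. Then $E_{t-1}\xi_t\ge3v_t/4$ and $E_{t-1}\xi_t^2\le v_t/(4h^2)$. Applying (6) to $\xi_t-E_{t-1}\xi_t$ gives $\liminf Q_t/V_t\ge3/4$. Lemma 2 and Theorem 1(b) now give (4). The relative bound follows because $e^{3\varepsilon L}-1\le5\varepsilon L$ when $\varepsilon L\le1/4$.

Under (1),
$$\varepsilon\le B(2h)^{p-2}\sup_{y\ge0}e^{-y/2}G(y)^{p-2},$$
which is (i). For any $y_1\ge1$ we have $G(y_1)\le ey_1^N$, and hence
$$\varepsilon\le\max\Big\{e^{-y_1/2},\ \rho\Big(\frac1{2ehy_1^N}\Big)\Big\}.$$
This shows that $\varepsilon\to0$ when $\rho(u)\to0$.

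For (ii), take $y_1=h^{-s/(1+Ns)}$. For (iii), use $\rho(u)=\mathbf 1\{u<b\}$ and take $y_1=(2ehb)^{-1/N}$. The values of $h$ for which $y_1<1$ are absorbed into $C'$. $\square$

*Proof of Theorem 3.* Let $w_t=E_{t-1}[X_t^2\mathbf 1\{X_t^2>f(V_t)\}]$. The pathwise statements below hold almost surely.

First, $v_t\le f(V_t)+w_t=O(f(V_t))=o(V_t)$, so $V_{t-1}/V_t\to1$.

Next, let $\xi_t=X_t^2\mathbf 1\{X_t^2\le f(V_t)\}$. Then
$$E_{t-1}\xi_t^2/V_t^2\le f(V_t)v_t/V_t^2=O\big(v_t/(V_t\log^2V_t)\big),$$
which is summable. By Kronecker's lemma, $\sum_{s\le t}(\xi_s-E_{s-1}\xi_s)=o(V_t)$. Since $w_t/V_t$ is summable, also $\sum_{s\le t}w_s=o(V_t)$. Hence $\liminf Q_t/V_t\ge1$, and Lemma 2 applies for every $t_0$.

For large $t$, let $b_t=|S_{t-1}|/Q_{t-1}$. This does not depend on $t_0$, and $|\theta_t|\le h\wedge b_t$. By (6), $b_t^2f(V_t)\to0$.

Fix $\delta\in(0,1/2]$ and put $e_t=E_{t-1}[z_t^2\mathbf 1\{|z_t|>\delta\}]$. Once $b_t^2f(V_t)\le\delta^2$, we have $e_t\le w_t/f(V_t)$ for every $t_0$. Also $e_t\le h^2v_t$ for every $t$. Thus $\sum e_t$ is finite, and it tends to zero as $t_0\to\infty$ by dominated convergence. Since $\ell_t\le e_t$, Lemma 4 applies.

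Now use Lemma 5 with $\zeta=\inf\{t\ge0:\sum_{s\le t+1}e_s>\delta^2\}$. For $t\le\tau$, the variable $\bar K_t$ equals $K_{t-1}+\psi(K_{t-1})z_t$ when $|z_t|\le\delta$. Otherwise the two differ by at most $|z_t|\le z_t^2/\delta$. Therefore
$$|P[\tau<\infty]-\alpha|\le2\delta+P\Big[\sum_te_t>\delta^2\Big].$$
Let $t_0\to\infty$ and then $\delta\to0$. $\square$

### A.6 Proofs of the rejection time theorems

We use two inequalities, valid for all real $z$:
$$\log\max(1+z,\tfrac14)\ge z-\tfrac12z^2-z^2(1\wedge|z|), \tag{10}$$
$$\log\max(1+z,\tfrac12)\le z-\tfrac12z^2+z^2(1\wedge|z|). \tag{11}$$

Inequality (10) is standard for $z\ge0$. On $[-3/4,0]$ it follows from $\sum_{j\ge3}(3/4)^{j-3}/j<1$. Below $-3/4$, its left side is constant and its right side is increasing in $z$.

Inequality (11) follows from Taylor's formula on $[-1/2,1]$, and from $\log(1+z)\le z$ above $1$. Below $-1/2$, its right side exceeds $-0.62>-\log2$.

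*Proof of Theorem 4.* Since $\kappa<1$, some $u$ has $\rho(u)<1$. Thus $v_t\le u^2/(1-\rho(u))$, and all the finite sums below are integrable.

Let $m_t=1\wedge h|X_t|$. Then $1\wedge|z_t|\le m_t$, $r_t\le m_t$, and
$$E_{t-1}[X_t^2m_t]=\int_0^1E_{t-1}[X_t^2\mathbf 1\{h|X_t|>s\}]\,ds\le\kappa v_t\le\eta^3v_t .$$
Fix $n$, let $T=\tau\wedge n$, and define
$$\Gamma=E\sum_{t\le T}(z_t-\tfrac12z_t^2),\qquad H=E\sum_{t\le T}\theta_t^2v_t,\qquad \Lambda=\log(1+EV_T/t_0).$$

**Bounding the gain.** Summing (8) up to time $T-1<\tau$ and using (10),
$$\sum_{t<T}(z_t-\tfrac12z_t^2)\le L+c_N+\sum_{t<T}z_t^2m_t .$$
For the last step, $z_T\le\eta+z_T^2m_T/\eta^2$, because $z_T>\eta$ implies $m_T\ge\eta$. Taking expectations,
$$\Gamma\le L+c_N+\eta+\eta H. \tag{12}$$

**Bounding the cost of estimation.** We have $(1-z)^2\le1+\eta+2z^2/\eta$ and $\sum_{t\le T}r_t\le\log(1+Q_T/t_0)$. Lemma 3 and Jensen's inequality give, for every $|\theta'|\le h$,
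$$E\sum_{t\le T}\big(\theta'\mu_t-\tfrac12\theta'^2v_t\big)\le\tfrac12\theta'^2t_0+\Gamma+\tfrac{1+\eta}2\Lambda+\eta^2H. \tag{13}$$

Let $I=E\sum_{t\le T}\mu_t^2/v_t$. Since $\theta_t\mu_t\le\mu_t^2/v_t+\theta_t^2v_t/4$, we have $\Gamma\le I-H/4$. Taking $\theta'=0$ in (13) then gives
$$H\le5(I+\Lambda). \tag{14}$$

**Part (a).** Put $J=\theta^2EV_T/2$ and $\Delta=E\sum_{t\le T}(\mu_t-\theta v_t)^2/v_t$. Then
$$\Delta\le2\eta^2J+D,\qquad I\le4J+2\Delta .$$
At $\theta'=\theta$, the left side of (13) equals
$$J+E\sum_{t\le T}\theta(\mu_t-\theta v_t)\ge J-\eta J-\frac\Delta{2\eta}\ge(1-2\eta)J-\frac D{2\eta}.$$
By (14) and $\eta\le1/50$,
$$(\eta+\eta^2)H\le21\eta J+11\eta D+5.1\eta\Lambda .$$
Substituting these bounds and (12) into (13) gives (5) with $T$ in place of $\tau$.

The left side of that inequality is linear in $EV_T$ and the right side is logarithmic. So $EV_T$ is bounded uniformly in $n$, and monotone convergence gives (5).

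**Part (b).** Since $EV_\tau<\infty$ and $V_\infty=\infty$, we have $\tau<\infty$ almost surely. Write $W_t=b_tX_t$ in (9), with $b_t$ predictable and $|b_t|\le h$. By (11),
$$L\le\log(K_\tau/\alpha)\le\sum_{t\le\tau}\big(W_t-\tfrac12W_t^2+W_t^2m_t\big).$$
The proof of part (a) shows that $EV_\tau$ and $E\sum_{t\le\tau}\mu_t^2/v_t$ are finite. In particular, the martingale $\sum_{t\le\tau\wedge n}b_t(X_t-\mu_t)$ is bounded in $L^2$, and we may take expectations:
$$L\le E\sum_{t\le\tau}\big\{b_t\mu_t-\tfrac12(1-2\kappa)b_t^2v_t\big\}\le\frac1{2(1-2\kappa)}E\sum_{t\le\tau}\frac{\mu_t^2}{v_t}.$$

**Part (c).** Let $x=h|\mu|ET$, so that $H\le h^2EV_T\le x$. Taking $\theta'=h\operatorname{sign}\mu$ in (13) and using (12),
$$(\tfrac12-\eta-\eta^2)x\le L+2+\log(1+x).$$
Hence $x\le C(1+L)$. Let $n\to\infty$. $\square$

*Proof of Theorem 5.* The first claim is Theorem 2(i).

For the second, apply Theorem 4 with $\theta=\mu/\sigma^2$, $D=0$ and $\eta=\kappa^{1/3}\to0$. Put $J=\mu^2E\tau/(2\sigma^2)$. Since $\theta^2t_0\le1$,
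$$\log(1+EV_\tau/t_0)\le\log(1+2J)+\log\{1/(\theta^2t_0)\}=\log(1+2J)+o(L).$$
Part (a) gives $J\le(1+o(1))L$, and part (b) gives $J\ge(1-o(1))L$. $\square$

### A.7 Proofs of the results of Section 7

The first step shows that any information which eventual rejection carries about the first $T$ observations can be converted into extra type-I error.

**Lemma 6.** *Let $\rho=1$ on $[0,1)$. Let $\tau$ be any test with $a=P_0[\tau<\infty]>0$, and put $\varphi=P_0[\tau<\infty\mid X_1,\dots,X_T]$. Suppose*
$$0<I\le E_0\Big[\frac\varphi a\log\frac\varphi a\Big].$$
*Then some $P\in\mathcal M(\rho)$ satisfies*
$$P[\tau<\infty]\ge a\exp\Big\{\frac I{16}\,\rho\big(4\sqrt{2T/I}\big)\Big\}.$$

*Proof.* Let $P^*$ be the law on $\{\pm1\}^T$ with density $\varphi/a$ relative to $P_0$. Let $\vartheta_t=E^*[X_t\mid X_1,\dots,X_{t-1}]$, set to zero on $P^*$-null histories. The chain rule for relative entropy, and the bound of relative entropy by $\chi^2$ at each step, give
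$$I\le E^*\sum_{t\le T}\vartheta_t^2 .$$

Put $\vartheta_*=\sqrt{I/(2T)}$ and $\gamma=\rho(4/\vartheta_*)/4\le1/4$. Call a time $t\le T$ *active* if all earlier observations are $\pm1$ and $|\vartheta_t|\ge\vartheta_*$. Then
$$E^*\sum_{t\text{ active}}\vartheta_t^2\ge I-T\vartheta_*^2=I/2 .$$

Define $P$ as follows. At an inactive time, including every $t>T$, draw a fair sign. At an active time, define $q_t$ by $q_t/(1-q_t)=\gamma\vartheta_t^2/4$, and draw
$$X_t=\begin{cases}-4/\vartheta_t&\text{with probability }q_t,\\ \pm1&\text{with probability }(1-q_t)(1\pm\gamma\vartheta_t)/2 .\end{cases}$$

The conditional mean is $(1-q_t)\gamma\vartheta_t-4q_t/\vartheta_t=0$. The outlier has absolute value in $[4,4/\vartheta_*]$ and contributes at most $4\gamma$ to $v_t$. Hence $1\le v_t\le1+4\gamma$. For $u\ge1$,
$$E_{t-1}[X_t^2\mathbf 1\{|X_t|>u\}]\le4\gamma\,\mathbf 1\{u<4/\vartheta_*\}\le\rho(u)v_t .$$
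So $P\in\mathcal M(\rho)$.

On $\{\pm1\}^T$, the likelihood ratio of $P$ to $P_0$ is $Z=\prod_{t\text{ active}}(1-q_t)(1+\gamma\vartheta_tX_t)$. After time $T$, both laws draw fair signs. Discarding the paths that contain an outlier and applying Jensen's inequality,
$$P[\tau<\infty]\ge E_0[\varphi Z]=aE^*Z\ge a\exp(E^*\log Z).$$
We have $\log(1-q_t)\ge-\gamma\vartheta_t^2/4$, and $\log(1+s)\ge s-s^2$ for $|s|\le1/4$. Therefore
$$E^*\log Z\ge\gamma\big(1-\tfrac14-\gamma\big)E^*\sum_{t\text{ active}}\vartheta_t^2\ge\frac{\gamma I}4 .\qquad\square$$

*Proof of Theorem 6.* Since $P_0\in\mathcal M(\rho)$, we may assume that $a=P_0[\tau<\infty]$ lies in $[\alpha/2,3\alpha/2]$. Otherwise the relative error exceeds $1/2$. We show that efficiency forces the relative entropy in Lemma 6 to be at least of order $L$.

Let $\Lambda_t=\sum_{s\le t}\log(1+\mu X_s)$. Wald's identity gives $E_\mu\Lambda_\tau\le L+R$, and a change of measure gives $E_\mu e^{-\Lambda_\tau}=a$. Since $x_+\le e^{x-1}$,
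$$E_\mu(\Lambda_\tau-L)_+\le R+E_\mu(L-\Lambda_\tau)_+\le R+\frac a{e\alpha}\le R+1 .$$
Set $T=\lceil32(L+R)/\mu^2\rceil$. By Markov's inequality, each of the events $\{\Lambda_\tau>L+16(R+1)\}$ and $\{\tau>T\}$ has $P_\mu$-probability at most $1/16$.

To allow for randomization, let $\pi_t$ be the probability of $\{\tau\le t\}$ over the randomizer, given $X_1,\dots,X_t$. Let $\nu=\inf\{t:\pi_t\ge3/4\}$. Then $P_\mu[\tau<\nu]\le3/4$. So the event
$$A=\{\nu\le\tau\le T,\ \Lambda_\tau\le L+16(R+1)\}$$
has $P_\mu[A]\ge1/8$. It is determined at time $\tau$, and hence
$$P_0[\nu\le T]\ge P_0[A]=E_\mu[e^{-\Lambda_\tau}\mathbf 1_A]\ge\frac\alpha8e^{-16(R+1)} .$$

On $\{\nu\le T\}$ we have $\varphi\ge3/4$, so $\varphi/a\ge1/(2\alpha)\ge2$. The function $\chi(s)=s\log s-s+1$ is nonnegative, increasing on $[1,\infty)$, and at least $\frac14s\log s$ for $s\ge2$. Also $\log(1/(2\alpha))\ge L/2$. Therefore
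$$E_0\Big[\frac\varphi a\log\frac\varphi a\Big]=E_0\chi(\varphi/a)\ge P_0[\nu\le T]\frac L{16\alpha}\ge I:=\frac L{128}e^{-16(R+1)} .$$

Since $L\ge1$, we have $1/\mu\le4\sqrt{2T/I}\le C_R/\mu$. Lemma 6 now gives $P\in\mathcal M(\rho)$ with
$$P[\tau<\infty]-P_0[\tau<\infty]\ge\frac{\alpha I}{32}\rho(C_R/\mu).$$
One of these two probabilities differs from $\alpha$ by at least half the right side. $\square$

*Proof of Corollary 1.* For the lower bound, use the construction of Theorem 6 with $\rho(u)=1\wedge(B/2)u^{2-p}$. The law built in Lemma 6 satisfies
$$E_{t-1}|X_t|^p\le1+4\gamma(4/\vartheta_*)^{p-2}\le1+B/2\le Bv_t .$$
So it lies in $\mathcal M(p,B)$, as does $P_0$. Since $L\ge1$, the resulting bound is at least $c_{p,R}\min\{1,BL\mu^{p-2}\}$.

For the upper bound, take $\theta_t=h=\mu$ and $N=2$ in (2). Theorem 1(b) applies with $\varepsilon\le C_pB\mu^{p-2}$. If $c_p$ is small enough, the relative error is at most $21(1+L)\varepsilon\le42C_pBL\mu^{p-2}$.

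It remains to check that this test lies in $\mathcal T_R$. Under $P_\mu$, Lemma 1 shows that $\tau$ is at most the first time at which $\Lambda_t\ge L+\log2$. The increments of $\Lambda$ are at most $\log(3/2)$. Wald's identity therefore gives $i(\mu)E_\mu\tau\le L+\log3\le L+R$. $\square$
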